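\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\bby}{\mathbb{Y}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The price of joint convexity in convex games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinstein, Hey and Rudloff~\cite{FHR23} compute a set that lies between the Nash equilibria and the $\epsilon$-approximate Nash equilibria of a game with shared polyhedral or independent convex constraints. They require each cost to be convex in the strategies of all players jointly, whereas a convex game in the usual sense is convex only in each player's own strategy.

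In this paper, we determine the price of the stronger assumption. Under either type of constraint, every convex game has the same best responses as a jointly convex game on the same constraint set. Only the regret is distorted, and for smooth costs we find the exact distortion. Given a convex gauge $\varphi$, the new regret can always be kept above $\varphi$ of the old one if and only if $\int_0^1\varphi(t)t^{-2}\,dt<\infty$. For a single tolerance $\epsilon$, the loss is a factor of order $\log(1/\epsilon)$. Both statements are already sharp for a $2\times2$ game. For Lipschitz costs the regret must in general be squared, and for costs of H\"older smoothness $s\le2$ the critical exponent is $2/s$. Under a general convex shared constraint, even a bilinear game may have no jointly convex counterpart.
\end{abstract}

\section{Introduction}
Following Rosen~\cite{rosen65}, a non-cooperative game is called convex if its constraint set $\bbx$ is convex and the cost $f_i$ of each player $i$ is convex in her own strategy $x_i$. Building on~\cite{FR23}, Feinstein, Hey and Rudloff~\cite{FHR23} use convex vector optimization to compute a set $X$ with
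\begin{equation}\label{eq:sandwich}
\NE(f,\bbx)\subseteq X\subseteq\epsilon\NE(f,\bbx).
\end{equation}
Their method needs each $f_i$ to be convex in the whole strategy profile. To meet this requirement in applications, they add a non-strategic term such as $\beta|x_{-i}|^2$ to $f_i$. This changes neither the exact nor the approximate equilibria, but its reach is limited. No non-strategic term makes the cost $x_1x_2$ convex, and none works for the search model of~\cite{FHR23} either (Section~\ref{sec:search}).

We therefore ask which convex games can be replaced by jointly convex ones, and how much accuracy is lost. Precisely, we look for jointly convex costs $\tilde f$, with the same variables and the same constraint set, and for a function $\varphi$, as large as possible near zero, such that
\begin{equation}\label{eq:transfer}
\NE(f,\bbx)\subseteq\NE(\tilde f,\bbx)
\qquad\text{and}\qquad
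\varphi(\epsilon)\NE(\tilde f,\bbx)\subseteq\epsilon\NE(f,\bbx)\quad\text{for all }\epsilon>0.
\end{equation}
Any solution of~\eqref{eq:sandwich} for $\tilde f$ with tolerance $\varphi(\epsilon)$ is then a solution for $f$ with tolerance $\epsilon$.

The qualitative side of this question has predecessors. Best-response equivalence of games is studied by Morris and Ui~\cite{MU04}. Inverse maximum theorems, which begin with Komiya~\cite{K97} and are applied to games in~\cite{CF22}, realize a convex-valued correspondence as the solution map of an objective that is quasi-concave in the decision variable. The closest result is due to Baes, Diehl and Necoara~\cite{BDN08}, who show that every continuous single-valued map solves a parametric program that is jointly convex in the variable and the parameter. Piecewise affine versions are given in~\cite{HGL13,NORHN17}. These results concern exact solutions, while~\eqref{eq:transfer} requires control of the approximate ones. To our knowledge, the possible functions $\varphi$ have not been studied.

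The goal of this paper is to determine them for the two classes of constraints in~\cite{FHR23}. A quadratic lifting in the spirit of~\cite{BDN08} gives $\varphi(\epsilon)=\epsilon^2$ for Lipschitz costs, and we show that this is optimal for that class. For smooth costs, however, almost nothing has to be lost. Our main result, Theorem~\ref{thm:main}, states that a convex gauge $\varphi$ can be achieved for all convex games with locally Lipschitz gradients if and only if it satisfies the Dini condition
\begin{equation}\label{eq:dini}
\int_0^1\frac{\varphi(t)}{t^2}\,dt<\infty .
\end{equation}
Thus $\epsilon/\log^{1+\eta}(1/\epsilon)$ can be achieved for every $\eta>0$, but $\epsilon/\log(1/\epsilon)$ cannot. If $\tilde f$ is $1$-Lipschitz and may depend on $\epsilon$, the optimal order is exactly $\epsilon/\log(1/\epsilon)$ (Theorem~\ref{thm:fixed}). The main tool is an inequality that exchanges the two arguments of the Bregman divergence of an arbitrary Lipschitz convex function, at the price of~\eqref{eq:dini}. Theorem~\ref{thm:holder} gives the critical exponent for all lower degrees of smoothness.

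The general construction involves a supremum over the strategies of the opponents, and we do not claim that it is cheap to evaluate. For finite games and for the search model we give closed formulas. A last example shows that the restriction on the constraint set cannot be dropped.

\section{Definitions}
There are $N\ge2$ players. Player $i$ chooses $x_i\in\R^{n_i}$, and $d=\sum_in_i$. The profile $x=(x_i,x_{-i})$ must lie in a nonempty compact convex set $\bbx\subseteq\R^d$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$.

\begin{definition}
The game $(f,\bbx)$ is \textbf{convex} if each cost $f_i:\R^d\to\R$ is continuous and is convex in $x_i$ for every fixed $x_{-i}$. It is \textbf{jointly convex} if each $f_i$ is convex on $\R^d$.
\end{definition}

Joint convexity thus refers to the costs, as in~\cite{FHR23}. A convex function on $\R^d$ is Lipschitz on $\bbx$. Conversely, a convex $L$-Lipschitz function $g$ on $\bbx$ has the convex $L$-Lipschitz extension $z\mapsto\min_{x\in\bbx}\{g(x)+L|z-x|\}$. It therefore suffices to construct convex Lipschitz costs on $\bbx$.

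For $x\in\bbx$, the \emph{value function} and the \emph{regret} of player $i$ are
\[
v_i(x_{-i})=\min\{f_i(x_i',x_{-i})\mid(x_i',x_{-i})\in\bbx\},\qquad r_i(x)=f_i(x)-v_i(x_{-i}).
\]
The sets of Nash equilibria and of $\epsilon$-approximate Nash equilibria are
\[
\NE(f,\bbx)=\{x\in\bbx\mid\max_ir_i(x)=0\},\qquad
\epsilon\NE(f,\bbx)=\{x\in\bbx\mid\max_ir_i(x)\le\epsilon\}.
\]
For a second game $(\tilde f,\bbx)$ we write $\tilde v_i$ and $\tilde r_i$.

\begin{definition}\label{def:conv}
A \textbf{gauge} is a convex function $\varphi:\R\to\R_+$ that vanishes exactly on $(-\infty,0]$. A jointly convex game $(\tilde f,\bbx)$ is a \textbf{$\varphi$-convexification} of $(f,\bbx)$ if there is a constant $C$ such that
\[
\varphi(r_i(x))\le\tilde r_i(x)\le Cr_i(x)\qquad\text{for all }x\in\bbx\text{ and }i=1,\dots,N.
\]
\end{definition}

A $\varphi$-convexification has the same best responses and the same equilibria as the original game. It satisfies~\eqref{eq:transfer}, because a gauge is strictly increasing on $\R_+$. Our positive results produce convexifications. Our negative results exclude even the weaker property~\eqref{eq:transfer}. We will use that, by continuity of $\varphi$, the second inclusion in~\eqref{eq:transfer} implies
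\begin{equation}\label{eq:weak}
\varphi\big(\max_ir_i(x)\big)\le\max_i\tilde r_i(x)\qquad\text{for all }x\in\bbx.
\end{equation}

\begin{definition}
For $0<s\le1$, a game is of \textbf{class $\hcal^s$} if its costs are $s$-H\"older on bounded sets. For $1<s\le2$, it is of class $\hcal^s$ if its costs are differentiable with gradients that are $(s-1)$-H\"older on bounded sets. Games of class $\hcal^2$ are called \textbf{smooth}.
\end{definition}

Finally, the Bregman divergence of a convex function $H$ is
\[
D_H(u',u)=H(u')-H(u)-\ip{\nabla H(u)}{u'-u}\ge0.
\]
If $H$ is not differentiable, $\nabla H$ denotes a fixed selection of subgradients.

\section{Equivalence of convex and jointly convex games}\label{sec:equiv}
Definition~\ref{def:conv} can be checked one player at a time. In the constructions below we therefore fix a player and drop her index. We write $(x,y)$ for $(x_i,x_{-i})$, $\bby$ for the projection of $\bbx$ onto the $y$-coordinates, and $K(y)=\{x\mid(x,y)\in\bbx\}$. The following lemma reduces convexification to a single inequality.

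\begin{lemma}\label{lem:sup}
Let $\varphi$ be a gauge and $h:\bby\to\R$. For each $y\in\bby$, let $q_y$ be a vector and let $Q_y:\bbx\to\R$ be convex with $Q_y(x,y)=r(x,y)$ for all $x\in K(y)$. Suppose that
\begin{equation}\label{eq:key}
\varphi(Q_y(x',y'))\le h(y')-h(y)-\ip{q_y}{y'-y}+Cr(x',y')
\qquad\text{for all }y\in\bby,\ (x',y')\in\bbx.
\end{equation}
Then
\begin{equation}\label{eq:sup}
\tilde f(x',y')=\sup_{y\in\bby}\big\{h(y)+\ip{q_y}{y'-y}+\varphi(Q_y(x',y'))\big\}
\end{equation}
is convex on $\bbx$, has value function $h$, and satisfies $\varphi(r)\le\tilde r\le Cr$. It is $L$-Lipschitz if all functions under the supremum are.
\end{lemma}
\begin{proof}
The functions under the supremum are convex since $\varphi$ is convex and nondecreasing. The choice $y=y'$ and inequality~\eqref{eq:key} give
\[
h(y')+\varphi(r(x',y'))\le\tilde f(x',y')\le h(y')+Cr(x',y').
\]
As $r(\cdot,y')$ has minimum zero on $K(y')$, the claims follow.
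\end{proof}

The simplest choice for $h$ is a quadratic. The resulting theorem is a set-valued and quantitative form of the lifting idea in~\cite{BDN08}. Let $w(t)$ be the supremum of
\[
|f(x',y)-f(x',y')|+|v(y)-v(y')|
\]
over all players, all $(x',y')\in\bbx$ and all $y\in\bby$ with $|y-y'|\le t$. The function $w$ is bounded and nondecreasing.

\begin{theorem}\label{thm:cont}
Let $(f,\bbx)$ be a convex game. If a gauge satisfies $\varphi(2w(t))\le At^2$ for some $A$ and all $t\ge0$, then the game has a $\varphi$-convexification. Such a gauge exists whenever the value functions are continuous.
\end{theorem}
\begin{proof}
Put $Q_y(x',y')=f(x',y)-v(y)$. These functions are uniformly bounded and uniformly Lipschitz on $\bbx$, because the functions $f(\cdot,y)$, $y\in\bby$, are convex and locally uniformly bounded. We have $Q_y(x',y')\le r(x',y')+w(|y'-y|)$, and hence
\[
\varphi(Q_y(x',y'))\le\varphi(2r(x',y'))+A|y'-y|^2 .
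\]
Since $r$ is bounded and $\varphi$ is convex, $\varphi(2r)\le Cr$. Lemma~\ref{lem:sup} now applies with $h(y)=A|y|^2$ and $q_y=2Ay$.

If the value functions are continuous, then $w(t)\to0$ as $t\to0$. Hence $e(a)=\min\{1,\inf\{t^2\mid2w(t)\ge a\}\}$ is positive and nondecreasing for $a>0$. The gauge $\varphi(a)=\int_0^{a_+}e$ satisfies $\varphi(2w(t))\le2w(t)t^2$, and $w$ is bounded.
\end{proof}

\section{Smooth convex games}\label{sec:smooth}
Throughout this section we work with the two classes of constraint sets considered in~\cite{FHR23}.

\begin{assumption}\label{ass}
The set $\bbx$ is either a polytope or a product $\bbx_1\times\dots\times\bbx_N$ of compact convex sets $\bbx_i\subseteq\R^{n_i}$.
\end{assumption}

Even for bilinear costs, $w(t)$ is in general of order $t$, so Theorem~\ref{thm:cont} only yields $\varphi(t)=t_+^2$. Two obstacles stand in the way of a nearly linear gauge.
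\begin{itemize}
\item[i)] Suppose that the costs are bilinear and the constraints independent, so that $\sigma=-v$ is convex. A best response to $y'$, when played against $y$, has regret $D_\sigma(y,y')$ for a suitable subgradient. Inequality~\eqref{eq:key} asks for a bound by $D_h(y',y)$, with the arguments in the opposite order. No multiple of $\sigma$ can serve as $h$: for $\sigma=|\cdot|$ and $y'<0<y$, the two divergences of $\sigma$ are $2y$ and $2|y'|$.
\item[ii)] Under a shared constraint, a best response $x'$ to $y'$ need not be feasible against $y$. The quantity $f(x',y)-v(y)$ can then be of first order in $|y'-y|$ even if $f$ and $v$ are linear. A different function $Q_y$ is needed.
\end{itemize}
Subsection~\ref{sec:bregman} deals with~(i). Subsections~\ref{sec:sections} and~\ref{sec:Q} deal with~(ii).

\subsection{Reversing a Bregman divergence}\label{sec:bregman}
We smooth $\sigma$ by a logarithmic Laplace transform and integrate over all temperatures. This transform is a familiar tool in convex geometry, see~\cite{K06,BE19}. Here it has the advantage of adapting to the shape of $\sigma$, which is not assumed to be smooth or strictly convex.

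\begin{lemma}\label{lem:reverse}
Let $\mathcal A$ be a nonempty family of affine functions on $\R^\nu$ with slopes of norm at most $\Lambda$ and with finite supremum $\sigma$. Let $\rho>0$ and let $\psi$ be a gauge with $I_\psi=\int_0^{2\rho}\psi(t)t^{-2}\,dt<\infty$. Then there is a differentiable convex function $H:\R^\nu\to\R$ with $|\nabla H|\le2^{15}\nu^2\Lambda I_\psi$ such that
\begin{equation}\label{eq:reverse}
\psi\big(\sigma(u)-\ell(u)\big)\le D_H(u',u)+\psi\big(2(\sigma(u')-\ell(u'))\big)
\end{equation}
for all $u,u'\in\R^\nu$ and all $\ell\in\mathcal A$ with $\sigma(u)-\ell(u)\le\rho$.
\end{lemma}

If $\ell$ touches $\sigma$ at $u'$, then~\eqref{eq:reverse} reads $\psi(D_\sigma(u,u'))\le D_H(u',u)$.

\begin{proof}
Let $\sigma^*$ be the convex conjugate of $\sigma$. Its domain $P$ is a nonempty convex subset of the ball of radius $\Lambda$, and $\sigma^*\ge-\sigma(0)$. Let $dp$ be Lebesgue measure on the affine hull of $P$, or the unit mass if $P$ is a point. For $\delta>0$ define
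\[
H_\delta(u)=\delta\log\int_P\exp\Big(\frac{\ip pu-\sigma^*(p)}{\delta}\Big)\,dp .
\]
Fix $u$ and $u'$. The function $g(p)=\sigma(u)+\sigma^*(p)-\ip pu$ is convex and nonnegative. Let $\mu$ be the probability measure on $P$ with density proportional to $e^{-g/\delta}$. Then $\nabla H_\delta(u)$ is the mean of $\mu$, so $|\nabla H_\delta|\le\Lambda$. With $z(p)=\ip{p-\nabla H_\delta(u)}{u'-u}/\delta$ we have $\int z\,d\mu=0$, and therefore
\begin{equation}\label{eq:laplace}
D_{H_\delta}(u',u)=\delta\log\int e^z\,d\mu=\delta\log\Big(1+\int(e^z-1-z)\,d\mu\Big)\ge0 .
\end{equation}

Let $\ell\in\mathcal A$ and $\gamma=\sigma(u)-\ell(u)$. We claim that
\begin{equation}\label{eq:onescale}
\sigma(u')-\ell(u')\le\gamma/2\quad\text{and}\quad0<\gamma\le\delta\le2\gamma
\qquad\Longrightarrow\qquad D_{H_\delta}(u',u)\ge2^{-14}\nu^{-2}\delta .
\end{equation}
Let $p_1$ be the slope of $\ell$ and let $p_2\in\partial\sigma(u)$. Then $g(p_2)=0$, and $g(p_1)\le\gamma$ because $\ell\le\sigma$. Moreover,
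\[
\ip{p_1-p_2}{u'-u}\ge\ell(u')-\ell(u)-\sigma(u')+\sigma(u)\ge\gamma/2 .
\]
Thus $z(p_1)-z(p_2)\ge1/4$. One of the two points, call it $p_0$, therefore satisfies $|z(p_0)|\ge1/8$ and $g(p_0)\le\delta$.

Put $\eta=1/(2\nu)$, $\omega=\eta/16$ and $S=\{p\in P\mid|z(p)|<\omega\}$. Consider the homothety $T(p)=(1-\eta)p+\eta p_0$ of $P$. For $p\in S$,
\[
|z(Tp)|\ge\eta/8-\omega=\omega\qquad\text{and}\qquad g(Tp)\le g(p)+\delta/2 .
\]
The Jacobian of $T$ is at least $(1-\eta)^\nu\ge1/2$. Hence
\[
\mu(P\setminus S)\ge\mu(TS)\ge\tfrac12e^{-1/2}\mu(S)\ge\tfrac14\mu(S),
\]
so that $\mu(P\setminus S)\ge1/5$. On $P\setminus S$ we have $e^z-1-z\ge\omega^2/3$. Now~\eqref{eq:laplace} gives $D_{H_\delta}(u',u)\ge\delta\log(1+\omega^2/15)\ge\delta\omega^2/16$, which is~\eqref{eq:onescale}.

Define
\[
H(u)=2^{15}\nu^2\int_0^{2\rho}\big(H_\delta(u)-H_\delta(0)\big)\frac{\psi(\delta)}{\delta^2}\,d\delta .
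\]
By dominated convergence, $H$ is differentiable under the integral and satisfies the stated gradient bound. It is convex by~\eqref{eq:laplace}. Inequality~\eqref{eq:reverse} is trivial if $\gamma=0$ or if $\sigma(u')-\ell(u')>\gamma/2$. In the remaining case, \eqref{eq:onescale} yields
\[
D_H(u',u)\ge2\int_\gamma^{2\gamma}\frac{\psi(\delta)}{\delta}\,d\delta\ge(2\log2)\,\psi(\gamma)\ge\psi(\gamma).\qedhere
\]
\end{proof}

We also need an elementary companion. If $\psi$ is a gauge satisfying~\eqref{eq:dini}, let $G:[0,1]\to\R$ be given by $G(0)=G'(0)=0$ and $G''(t)=9\psi(2t)/t^2$. Then $G$ is convex, $0\le G'\le18\int_0^2\psi(t)t^{-2}\,dt$, and
\begin{equation}\label{eq:G}
D_G(a,b)\ge\int_{a/2}^{3a/4}(a-t)G''(t)\,dt\ge\psi(a)\qquad\text{whenever }0\le2b<a\le1 .
\end{equation}

\subsection{Decomposing the constraint set}\label{sec:sections}
The next lemma lets us move a strategy from one section $K(y')$ to another section $K(y)$. For polytopes it is a standard fact from the theory of fiber polytopes~\cite{BS92}, and we include the short proof.

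\begin{lemma}\label{lem:sections}
Under Assumption~\ref{ass}, there are nonempty compact convex sets $Z_1,\dots,Z_J$ and functions $\theta_1,\dots,\theta_J:\bby\to[0,1]$ such that
\[
K(y)=\sum_{j=1}^J\theta_j(y)Z_j\qquad\text{for all }y\in\bby .
\]
Moreover, $\theta_j=\theta_j^+-\theta_j^-$, where each $\theta_j^\pm$ is a maximum of finitely many affine functions.
\end{lemma}
\begin{proof}
For a product take $J=1$ and $\theta_1=1$. For a polytope, triangulate $\bby$ so that the projection of every face of $\bbx$ is a subcomplex. Let $y^1,\dots,y^J$ be the vertices of the triangulation, let $\theta_j$ be the barycentric coordinate of $y^j$, and put $Z_j=K(y^j)$. The inclusion $\supseteq$ follows from the convexity of $\bbx$.

For the converse it suffices to consider an extreme point $x$ of $K(y)$. Let $F$ be the face of $\bbx$ with $(x,y)$ in its relative interior. The projection is injective on $F$, since otherwise $x$ would be the midpoint of a segment in $K(y)$. The projection of $F$ contains the smallest simplex containing $y$. So for each $j$ with $\theta_j(y)>0$ there is a point $(\xi_j,y^j)\in F$. The convex combination $\sum_j\theta_j(y)(\xi_j,y^j)$ lies in $F$ and projects to $y$. Hence it equals $(x,y)$.

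Finally, for each simplex of codimension one in $\bby$, take an affine function that vanishes on it but not on $\bby$. Let $\theta_j^-$ be a large multiple of the sum of the absolute values of these functions. Then $\theta_j^+=\theta_j+\theta_j^-$ is convex and piecewise affine on $\bby$.
\end{proof}

Write $\theta=(\theta_1,\dots,\theta_J)$ and $\Xi=Z_1\times\dots\times Z_J$. Then
\begin{equation}\label{eq:value}
v(y)=\min_{\xi\in\Xi}f\Big(\sum_j\theta_j(y)\xi_j,\,y\Big).
\end{equation}
In particular $v$ is continuous, so Theorem~\ref{thm:cont} applies to every convex game satisfying Assumption~\ref{ass}. Since $\theta$ is Lipschitz, $v$ also inherits any H\"older or Lipschitz bound of $f$ on $\bbx$, up to a factor depending only on $\bbx$.

Fix subgradients of the functions $\theta_j^\pm$ among the slopes of their affine pieces, and set
\[
\Theta(y)=|y|^2+\sum_j\big(\theta_j^+(y)+\theta_j^-(y)\big),\qquad
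\theta_j^y(y')=\theta_j(y)+\ip{\nabla\theta_j^+(y)-\nabla\theta_j^-(y)}{y'-y}.
\]
We have $\theta_j(y')-\theta_j^y(y')=D_{\theta_j^+}(y',y)-D_{\theta_j^-}(y',y)$. With the corresponding subgradients of $\Theta$, it follows that
\begin{equation}\label{eq:Theta}
|y'-y|^2+\sum_j|\theta_j(y')-\theta_j^y(y')|\le D_\Theta(y',y).
\end{equation}

\subsection{Extending the regret from a section}\label{sec:Q}
Fix a closed ball $B\subseteq\R^d$ that contains, for each player, all points $(x,y)$ with $y\in\bby$ and $|x|\le3\sum_j\max_{\zeta\in Z_j}|\zeta|$. We say that a smooth game has \emph{smoothness constant} $M$ if the gradients of its costs are bounded by $M$ and $M$-Lipschitz on $B$. In Lemmas~\ref{lem:Q} and~\ref{lem:upper} and their proofs, all constants depend only on $\bbx$ and $M$, and $C$ may change from line to line.

For $y,y'\in\bby$, put $\tau_j(y',y)=\theta_j(y')$ if $\theta_j(y')>2\theta_j(y)$, and $\tau_j(y',y)=0$ otherwise.

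\begin{lemma}\label{lem:Q}
Consider a convex game with smoothness constant $M$ that satisfies Assumption~\ref{ass}. There are convex functions $Q_y:\bbx\to\R$, $y\in\bby$, which are bounded by $C$, are $C$-Lipschitz, and satisfy $Q_y(x,y)=r(x,y)$ for $x\in K(y)$. Moreover, there is a constant $C_0$ with the following property. If $y,y'\in\bby$, $\xi\in\Xi$,
\[
x'=\sum_j\theta_j(y')\xi_j\qquad\text{and}\qquad\hat x=\sum_j\theta_j(y)\xi_j,
\]
then
\begin{equation}\label{eq:Q}
Q_y(x',y')\le C_0\max\big\{r(\hat x,y),\,D_\Theta(y',y),\,\tau_1(y',y),\dots,\tau_J(y',y)\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $y$ and a best response $x^*\in K(y)$. Let $g=\nabla_xf(x^*,y)$ and $\lambda_j=\min_{\zeta\in Z_j}\ip g\zeta$. Define
\[
Q_y(x',y')=f(x',y)-v(y)-\ip{\lambda}{\theta^y(y')-\theta(y)}.
\]
All claims except~\eqref{eq:Q} are immediate.

First-order optimality and Lemma~\ref{lem:sections} give $\ip g{x^*}=\min_{x\in K(y)}\ip gx=\ip\lambda{\theta(y)}$. Put
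\[
\Gamma(x)=f(x,y)-f(x^*,y)-\ip g{x-x^*}\ge0,\qquad c_j=\ip g{\xi_j}-\lambda_j\in[0,C].
\]
Then
\begin{align*}
Q_y(x',y')&=\Gamma(x')+\sum_j\theta_j(y')c_j+\ip\lambda{\theta(y')-\theta^y(y')},\\
r(\hat x,y)&=\Gamma(\hat x)+\sum_j\theta_j(y)c_j .
\end{align*}
The Lipschitz bound on the gradient gives $\Gamma(x')+\Gamma(2\hat x-x')\le2\Gamma(\hat x)+M|x'-\hat x|^2$. As $\Gamma\ge0$ and $|x'-\hat x|\le C|y'-y|$, we obtain
\[
\Gamma(x')\le2\Gamma(\hat x)+C|y'-y|^2.
\]
Furthermore, $\theta_j(y')\le2\theta_j(y)+\tau_j(y',y)$. Together with~\eqref{eq:Theta}, these bounds give
\[
Q_y(x',y')\le2r(\hat x,y)+CD_\Theta(y',y)+C\sum_j\tau_j(y',y),
\]
and~\eqref{eq:Q} follows.
\end{proof}

\subsection{Construction and main result}
The extremal example will be the mixed extension of a $2\times2$ game,
\begin{equation}\label{eq:test}
f_1(x_1,x_2)=f_2(x_1,x_2)=x_1x_2,\qquad\bbx=[0,1]^2 .
\end{equation}

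\begin{theorem}\label{thm:main}
For a gauge $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\int_0^1\varphi(t)t^{-2}\,dt<\infty$.
\item[(b)] Every smooth convex game satisfying Assumption~\ref{ass} has a $\varphi$-convexification.
\item[(c)] For the game~\eqref{eq:test}, some jointly convex game satisfies~\eqref{eq:transfer}.
\end{enumerate}
\end{theorem}

If only one tolerance is of interest, the scale of $\tilde f$ has to be fixed. We do so through its Lipschitz constant.

\begin{theorem}\label{thm:fixed}
Let $(f,\bbx)$ be a smooth convex game satisfying Assumption~\ref{ass}. There is $c>0$ such that, for every $\epsilon\in(0,1/4)$, some jointly convex game with $1$-Lipschitz costs satisfies
\begin{equation}\label{eq:fixed}
\NE(f,\bbx)=\NE(\tilde f,\bbx)\qquad\text{and}\qquad\tilde\epsilon\NE(\tilde f,\bbx)\subseteq\epsilon\NE(f,\bbx)
\end{equation}
with $\tilde\epsilon=c\,\epsilon/\log(1/\epsilon)$. Conversely, if a jointly convex game with $1$-Lipschitz costs satisfies~\eqref{eq:fixed} for the game~\eqref{eq:test}, then
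\[
\tilde\epsilon\le\frac{16\,\epsilon}{\log_2(1/\epsilon)-2}.
\]
\end{theorem}

Both theorems follow from the next two lemmas. The first one assembles the construction.

\begin{lemma}\label{lem:upper}
Let $\bbx$ satisfy Assumption~\ref{ass} and let $M>0$. There are constants $R$ and $C$ with the following property. If $(f,\bbx)$ is a convex game with smoothness constant $M$ and $\varphi$ is a gauge with $I=\int_0^R\varphi(t)t^{-2}\,dt<\infty$, then there is a jointly convex game with $CI$-Lipschitz costs and
\[
\varphi(r_i)\le\tilde r_i\le CI\,r_i\qquad\text{for }i=1,\dots,N.
\]
\end{lemma}
\begin{proof}
Fix a player, take $Q_y$ and $C_0$ from Lemma~\ref{lem:Q}, and put $\psi(t)=\varphi(C_0t)$. All arguments of $\varphi$ in the three steps below, including those under integrals, are bounded above by a constant. Choose $R$ so that this constant is at most $R/4$ for every player. Since $\varphi(R/2)\le RI$, convexity shows that $\varphi$ is $4I$-Lipschitz on $(-\infty,R/4]$.

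\emph{Step 1: the regret as a gap.} On $U=[0,1]^J\times\bby$ consider, for $\xi\in\Xi$,
\[
\kappa_\xi(u)=C_1|u|^2-f\Big(\sum_j\vartheta_j\xi_j,\,y\Big),\qquad u=(\vartheta,y).
\]
For a large constant $C_1$, all these functions are convex on $U$. Let $\mathcal A$ be the family of their tangent affine functions at points of $U$, and let $\sigma=\sup\mathcal A$. The slopes in $\mathcal A$ are bounded by a constant. On $U$ we have $\sigma=\max_\xi\kappa_\xi$, and $\sigma-\ell\le\rho$ for all $\ell\in\mathcal A$ and a constant $\rho$. With $u(y)=(\theta(y),y)$, equation~\eqref{eq:value} gives
\begin{equation}\label{eq:gap}
\sigma(u(y))-\kappa_\xi(u(y))=r\Big(\sum_j\theta_j(y)\xi_j,\,y\Big).
\end{equation}
Let $H$ be given by Lemma~\ref{lem:reverse} and let $G$ be as in~\eqref{eq:G}. The function
\[
\bar H(\vartheta,y)=H(\vartheta,y)+\sum_jG(\vartheta_j)
\]
is convex on $U$, and $|\nabla\bar H|\le CI$.

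\emph{Step 2: bounding $\varphi(Q_y)$.} Let $y\in\bby$ and $(x',y')\in\bbx$. By Lemma~\ref{lem:sections}, $x'=\sum_j\theta_j(y')\xi_j$ for some $\xi\in\Xi$. Define $\hat x$ as in Lemma~\ref{lem:Q}, and let $\ell$ be the tangent of $\kappa_\xi$ at $u(y')$. By~\eqref{eq:gap},
\[
\sigma(u(y'))-\ell(u(y'))=r(x',y')\qquad\text{and}\qquad\sigma(u(y))-\ell(u(y))\ge r(\hat x,y).
\]
Combining~\eqref{eq:Q}, \eqref{eq:reverse} and~\eqref{eq:G}, we obtain
\begin{align}
\varphi(Q_y(x',y'))&\le\psi(r(\hat x,y))+\sum_j\psi(\tau_j(y',y))+\psi(D_\Theta(y',y))\notag\\
&\le D_{\bar H}(u(y'),u(y))+CI\,D_\Theta(y',y)+CI\,r(x',y').\label{eq:step2}
\end{align}

\emph{Step 3: the new value function.} The composition $\bar H\circ u$ need not be convex. We correct it with $\Theta$, as is customary for differences of convex functions~\cite{H59}. For $A>0$ put $h(y)=\bar H(u(y))+A\Theta(y)$, and let $q_y$ be the slope of the affine function
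\[
y'\mapsto\big\langle\nabla\bar H(u(y)),(\theta^y(y'),y')\big\rangle+A\ip{\nabla\Theta(y)}{y'}.
\]
By~\eqref{eq:Theta},
\begin{align*}
h(y')-h(y)-\ip{q_y}{y'-y}
&=D_{\bar H}(u(y'),u(y))+\ip{\nabla_\vartheta\bar H(u(y))}{\theta(y')-\theta^y(y')}+AD_\Theta(y',y)\\
&\ge D_{\bar H}(u(y'),u(y))+(A-CI)D_\Theta(y',y).
\end{align*}
Take $A$ to be a large constant multiple of $I$. Then~\eqref{eq:step2} implies~\eqref{eq:key} with constant $CI$. Moreover, $|q_y|\le CI$ and $\varphi\circ Q_y$ is $CI$-Lipschitz. Lemma~\ref{lem:sup} completes the proof.
\end{proof}

The second lemma shows that each dyadic scale uses up a part of the total slope of the new value function.

\begin{lemma}\label{lem:lower}
Let $(f,\bbx)$ be the game~\eqref{eq:test}. Let $\tilde f$ be jointly convex and $L$-Lipschitz on $\bbx$, with $\NE(f,\bbx)\subseteq\NE(\tilde f,\bbx)$. Then there are numbers $a_j,b_k\ge0$ with $\sum_ja_j\le2L$ and $\sum_kb_k\le2L$ such that
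\[
\max_i\tilde r_i(2^{-j},2^{-k})\le2^{1-j-k}(a_j+b_k)\qquad\text{for all }j,k\ge1 .
\]
\end{lemma}
\begin{proof}
Since $r_1=r_2=x_1x_2$, the edges $x_1=0$ and $x_2=0$ consist of equilibria of $f$, and hence of $\tilde f$. Therefore $\tilde v_1(y)=\tilde f_1(0,y)$ is convex and $L$-Lipschitz, and $\tilde f_1(1,0)=\tilde v_1(0)$. The quotient $S(y)=(\tilde v_1(y)-\tilde v_1(0))/y$ is nondecreasing with values in $[-L,L]$.

For $0<y\le1/2$, the point $(1/2,y)$ is the midpoint of $(1,0)$ and $(0,2y)$. Hence
\begin{equation}\label{eq:corner}
\tilde r_1(1/2,y)\le\tfrac12\tilde v_1(0)+\tfrac12\tilde v_1(2y)-\tilde v_1(y)=y\big(S(2y)-S(y)\big).
\end{equation}
The function $\tilde r_1(\cdot,y)$ is convex and vanishes at $0$, so $\tilde r_1(x,y)\le2x\,\tilde r_1(1/2,y)$ for $0\le x\le1/2$. Thus $\tilde r_1(2^{-j},2^{-k})\le2^{1-j-k}b_k$ with $b_k=S(2^{1-k})-S(2^{-k})$, and the sum of the $b_k$ telescopes. The numbers $a_j$ are obtained in the same way from player~$2$.
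\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). By~\eqref{eq:weak} and Lemma~\ref{lem:lower} with $j=k$, we have $4^k\varphi(4^{-k})\le2(a_k+b_k)$. Consequently,
\[
\int_0^{1/4}\frac{\varphi(t)}{t^2}\,dt\le3\sum_{k\ge1}4^k\varphi(4^{-k})\le24L,
\]
which gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:upper} with $\varphi(t)=(t-\epsilon/2)_++t_+^2$. Here $I\le C\log(1/\epsilon)$ and $\varphi(\epsilon)\ge\epsilon/2$. Dividing the resulting costs by a constant multiple of $\log(1/\epsilon)$ proves the first claim.

For the converse, let $l\ge2$ be the largest integer with $2^{-l}>\epsilon$. None of the points $(2^{-j},2^{-(l-j)})$, $j=1,\dots,l-1$, lies in $\epsilon\NE(f,\bbx)$. So $\max_i\tilde r_i>\tilde\epsilon$ at each of them. Summing the bounds of Lemma~\ref{lem:lower} gives
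\[
(l-1)\tilde\epsilon\le4\cdot2^{1-l}\le16\epsilon .
\]
It remains to note that $l\ge\log_2(1/\epsilon)-1$.
\end{proof}

\begin{remark}
Game~\eqref{eq:test} has a continuum of equilibria, which allows the lower bound to be stated in terms of equilibrium sets alone. For convexifications the obstruction is also present in nondegenerate games. In matching pennies, $r_1(x,\frac12+y)$ is a multiple of $xy$ for $y\ge0$. The argument for~\eqref{eq:corner} applies at the corner $(0,\frac12)$ of the best-response graph and again forces~\eqref{eq:dini}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} shows how to complete the method of non-strategic terms. Let $\tilde f$ be a $\varphi$-convexification with constant $C$. Add the non-strategic term $\tilde v_i/C-v_i$ to $f_i$, and then take the convex envelope over $\bbx$. The envelope lies between $\tilde f_i/C$ and $r_i+\tilde v_i/C$. Its regret therefore lies between $\varphi(r_i)/C$ and $r_i$.
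\end{remark}

\subsection{Less regular costs}
Below the class $\hcal^2$ the loss is a power rather than a logarithm.

\begin{theorem}\label{thm:holder}
Consider convex games of class $\hcal^s$ that satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $0<s\le1$ and $\varphi$ is a gauge with $\varphi(t)=O(t^{2/s})$ as $t\downarrow0$, then every such game has a $\varphi$-convexification.
\item[(b)] If $1<s<2$ and $\alpha>2/s$, then every such game has a $t_+^\alpha$-convexification.
\item[(c)] If $0<s<2$ and $\varphi$ is a gauge with $\limsup_{t\downarrow0}\varphi(t)/t^{2/s}=\infty$, then there is such a game on $[0,1]^2$ for which no jointly convex game satisfies~\eqref{eq:transfer}.
\end{enumerate}
\end{theorem}
\begin{proof}
Constants may now depend on the game, on $s$ and on $\alpha$.

(a) By~\eqref{eq:value} we have $w(t)\le Ct^s$, so Theorem~\ref{thm:cont} applies.

(b) For $k\ge1$ let $t=2^{-k}$, and mollify the costs at scale $t$ with a smooth, even, nonnegative and compactly supported kernel. The resulting costs $f^t$ form a convex game. On $B$ we have $|f^t-f|\le Ct^s$, $|\nabla f^t|\le C$ and $\|\nabla^2f^t\|\le Ct^{s-2}$. Thus the games $t^{2-s}f^t$ have a common smoothness constant. For a fixed player, their regrets $r^{(k)}$ satisfy $|r^{(k)}-t^{2-s}r|\le C_1t^2$.

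Apply Lemma~\ref{lem:upper} with the gauge $a\mapsto(a-t^2)_++a_+^2$, for which $I\le Ck$. We obtain a convex $Ck$-Lipschitz function $F_k$ whose value function $h_k$ satisfies
\[
r^{(k)}-t^2\le F_k-h_k\le C_2k\,r^{(k)} .
\]
The function $h_k$ is convex, and it is $Ck$-Lipschitz by~\eqref{eq:value}. Hence $\bar F_k=\max\{F_k-C_1C_2kt^2,\,h_k\}$ is convex and $Ck$-Lipschitz on $\bbx$, and
\[
\big(t^{2-s}r-C_3kt^2\big)_+\le\bar F_k-h_k\le C_2k\,r .
\]
Fix $z_0\in\bbx$. The function $\tilde f=\sum_kk^{-3}(\bar F_k-\bar F_k(z_0))$ is convex and Lipschitz. All differences $\bar F_k-h_k$ vanish where $r=0$, so
\[
\tilde r=\sum_kk^{-3}(\bar F_k-h_k)\le Cr.
\]
At a point with $r>0$, let $k\ge1$ be minimal with $2C_3k2^{-ks}\le r$. The $k$-th term gives $\tilde r\ge C_3k^{-2}4^{-k}$. On the other hand, $r\le Ck2^{-ks}$ by the minimality of $k$ and the boundedness of $r$. Since $s\alpha>2$, it follows that $r^\alpha\le C\tilde r$. A multiple of $\tilde f$ is therefore the required cost.

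(c) Choose $0<t_k\le2^{-k}$ with $\varphi(t_k^s)\ge2^kt_k^2$. For each $k\ge1$ place $\lfloor2^{-k}/t_k\rfloor$ intervals of length $t_k$ in $[0,1]$, all with disjoint interiors. This is possible because the total length is at most $1$. Each $k$ contributes at least $1/2$ to the following sum over all these intervals $E$, so
\begin{equation}\label{eq:diverge}
\sum_E\frac{\varphi(|E|^s)}{|E|}=\infty .
\end{equation}
Let $\chi\ge0$ be smooth and supported in $(0,1)$, with $\chi(1/2)=1$. Put $a(y)=|E|^s\chi((y-y^-)/|E|)$ on each interval $E=[y^-,y^+]$, and $a=0$ elsewhere. The bumps have disjoint supports, and by scaling they have the same H\"older seminorm of order $s$. Hence $f_1=x_1a(x_2)$ and $f_2=0$ define a convex game of class $\hcal^s$, with $r_1=x_1a(x_2)$ and $r_2=0$.

Suppose that a jointly convex game $\tilde f$, with Lipschitz constant $L$ on the square, satisfies~\eqref{eq:transfer}. Then $\tilde v_1=\tilde f_1(0,\cdot)$ is convex and $L$-Lipschitz. Let $y$ be the midpoint of $E=[y^-,y^+]$. The points $(1,y^\pm)$ are equilibria of $f$, and hence of $\tilde f$. By convexity, $\tilde r_2(1,y)=0$. So~\eqref{eq:weak} gives
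\[
\varphi(|E|^s)\le\tilde r_1(1,y)\le\tfrac12\tilde v_1(y^-)+\tfrac12\tilde v_1(y^+)-\tilde v_1(y)=\tfrac14|E|\Delta_E,
\]
where $\Delta_E$ is the difference of the secant slopes of $\tilde v_1$ on the two halves of $E$. Convexity gives $\sum_E\Delta_E\le2L$, contradicting~\eqref{eq:diverge}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:holder} identify all achievable gauges for $s\le1$ and for $s=2$. Since~\eqref{eq:test} is bilinear, additional smoothness gives no improvement. For $1<s<2$ they identify the critical exponent $2/s$, but we have not decided whether that exponent itself is attained.
\end{remark}

\section{Examples}
Sections~\ref{sec:finite} and~\ref{sec:search} give convexifications in closed form. Section~\ref{sec:counter} shows what can happen without Assumption~\ref{ass}.

\subsection{Finite games}\label{sec:finite}
\begin{example}
Consider the mixed extension of a finite game. Let $x$ be the mixed strategy of a fixed player, and let $c_k(y)$ be the expected cost of her $k$-th pure strategy. With $a_{kl}=c_k-c_l$, her regret is $r(x,y)=\sum_kx_k\max_la_{kl}(y)$. For $1<\alpha\le2$ put
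\[
\tilde f(x,y)=\sum_{k,l}\frac{(a_{kl}(y))_+^\alpha}{(2-x_k)^{\alpha-1}}+\beta|y|^2 .
\]
The function $(a,b)\mapsto a_+^\alpha b^{1-\alpha}$ is the perspective of $a_+^\alpha$, so it is convex for $b>0$. In a bimatrix game the $a_{kl}$ are affine, and $\tilde f$ is convex with $\beta=0$. For more players, write the perspective as the supremum of its tangent planes. On the relevant range their slopes are bounded uniformly in $\alpha$. As the $a_{kl}$ are polynomials, one large $\beta$ makes $\tilde f$ convex on $\bbx$ for all $\alpha$. The Lipschitz constant is also bounded uniformly in $\alpha$.

The sum
\[
\sum_{k,l}(a_{kl}(y))_+^\alpha\big((2-x_k)^{1-\alpha}-2^{1-\alpha}\big)
\]
is nonnegative, vanishes at best responses, and differs from $\tilde f$ by a function of $y$. It therefore equals $\tilde r$. The last factor lies between $(\alpha-1)x_k/4$ and $(\alpha-1)x_k$, so Jensen's inequality gives
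\[
\frac{\alpha-1}{4}\,r^\alpha\le\tilde r\le Cr .
\]
For $\epsilon<1/4$ and $\alpha=1+1/\log(1/\epsilon)$, we obtain~\eqref{eq:fixed} with $\tilde\epsilon=\epsilon/(4e\log(1/\epsilon))$. By Theorem~\ref{thm:fixed}, this order cannot be improved in general.
\end{example}

\subsection{Search model}\label{sec:search}
\begin{example}
In the two-player search model of~\cite[Section~5.2]{FHR23}, each player has the cost $f(x,y)=x^3-xy/2$ on $[0,1]^2$. The term $2y^2$ is added there to obtain joint convexity. However, the Hessian of the sum has determinant $24x-1/4$, which is negative for $x<1/96$.

In fact, no non-strategic term is sufficient. Suppose that $f(x,y)+h(y)$ is convex. Setting $x=0$ shows that $h$ is convex. Let $0<y<1$, let $t>0$ be small, and put $\eta=\sqrt{t/12}$. Convexity along the segment from $(0,y-t)$ to $(2\eta,y+t)$ gives
\[
h(y+t)+h(y-t)-2h(y)\ge\eta t-6\eta^3=\frac{t^{3/2}}{4\sqrt3}.
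\]
This is impossible, since the second difference of a convex function is $O(t^2)$ at almost every $y$.

A convexification nevertheless exists, even with a linear gauge. The best response is $b=\sqrt{y/6}$, and $r=(x-b)^2(x+2b)$. Put
\[
\tilde f(x,y)=x^3-\tfrac12xy+b\,(b-x)_+^2+16b^3 .
\]
This function is continuous on the square, and it is $C^1$ with bounded gradient for $y>0$. In the linear coordinates $(x,y/6)$, its Hessians for $x<b$ and for $x>b$ are
\[
\begin{pmatrix}6x+2b&x/b-5\\x/b-5&(51-x^2/b^2)/(4b)\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}6x&-3\\-3&12/b\end{pmatrix}.
\]
The diagonal entries are positive, with products at least $25$ and $72$, respectively. So both matrices are positive semidefinite. As a line meets the parabola $x=b$ at most twice, $\tilde f$ is convex. Its regret is $\tilde r=r+b(b-x)_+^2$, and hence $r\le\tilde r\le\frac32r$.
\end{example}

\subsection{A game without a jointly convex counterpart}\label{sec:counter}
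\begin{example}
Player~$1$ chooses $x\in\R^2$ and player~$2$ chooses $y\in\R^3$. In this example, subscripts on $x$ and $y$ denote coordinates. Let $(t_k)_{k\ge1}$ be dense in $[0,1]$, and put
\[
y^k=(t_k,1/k,1/k^2),\qquad e(t)=(t,0,0),\qquad S(t)=\{(-\lambda t,\lambda)\mid|\lambda|\le1\}.
\]
The set
\[
Z=\bigcup_{k\ge1}\big(S(t_k)\times\{y^k\}\big)\cup\big([-1,1]^2\times e([0,1])\big)
\]
is compact, and so is $\bbx=\conv Z$. Take the costs $f_1(x,y)=x_1+y_1x_2$ and $f_2=0$. We claim that for $\epsilon<1$ no jointly convex game satisfies
\[
\NE(f,\bbx)\subseteq\NE(\tilde f,\bbx)\subseteq\epsilon\NE(f,\bbx).
\]

The affine function $y_3-2y_2/k+1/k^2$ is nonnegative on $Z$ and vanishes there exactly on $S(t_k)\times\{y^k\}$. Hence the section of $\bbx$ over $y^k$ is $S(t_k)$. The cost $f_1$ vanishes on this section, so $S(t_k)\times\{y^k\}\subseteq\NE(f,\bbx)$. The section over $e(t)$ is the whole square, so $r_1(0,e(t))=1+t\ge1$.

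Now let $\tilde f$ be jointly convex with $\NE(f,\bbx)\subseteq\NE(\tilde f,\bbx)$, and put $g(x,t)=\tilde f_1(x,e(t))$. The function $\tilde f_1(\cdot,y^k)$ is constant on $S(t_k)$. By continuity, $g(\cdot,t)$ is constant on $S(t)$ for every $t\in[0,1]$. Choose $t\in(0,1)$ at which the convex function $g(0,\cdot)$ is differentiable. For small $\eta$ of either sign, $(-\eta,0)$ is the midpoint of $(-t-\eta,1)\in S(t+\eta)$ and $(t-\eta,-1)\in S(t-\eta)$. Therefore
\[
g((-\eta,0),t)\le\tfrac12g(0,t+\eta)+\tfrac12g(0,t-\eta)=g(0,t)+o(|\eta|).
\]
Any subgradient of $g(\cdot,t)$ at $0$ is thus orthogonal to $(1,0)$. It is also orthogonal to $(-t,1)$, because $g(\cdot,t)$ is constant on $S(t)$. Hence it is zero, and $0$ is a best response to $e(t)$ in the game $\tilde f$.

Each $y^k$ minimizes $\tilde f_2(0,\cdot)$ on the compact set $\{y\mid(0,y)\in\bbx\}$. So does the accumulation point $e(t)$. Consequently $(0,e(t))\in\NE(\tilde f,\bbx)$, although its regret in the original game is at least $1$. This proves the claim.
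\end{example}

\end{document}
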